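# A Short Proof of the Characterization of Cost Functions That Estimate *A Posteriori* Probabilities

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cid-Sueiro, Arribas, Urbán-Muñoz, and Figueiras-Vidal showed that the multiclass costs which estimate *a posteriori* probabilities are those given by the tangents of a strictly concave function. This paper derives their theorem from one chain of three inequalities on a segment. The chain shows at once that the function is strictly concave, that it is differentiable, and that its tangents are the cost. The converse is the monotonicity of a difference quotient. No multipliers, Hessians, supergradients, or quoted theorems are needed. Smoothness of the cost is relaxed to lower semicontinuity, and neither boundary outputs nor infinite costs require a separate argument.**

***Index Terms*—Pattern classification, probability estimation, proper scoring rules.**

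## I. Introduction

COST, loss, and score are everyday words (a score was once a notch on a tally stick) that different communities have given to the same object: a number that measures a prediction against an outcome. Each community has asked which of these measures make the true probabilities the best prediction.

For multioutput classifiers, Cid-Sueiro *et al.* [1] call such costs *strict sense Bayesian* (SSB). Their main result, [1, Theorem 1], identifies them as the costs

$$C(\mathbf y,\mathbf d)=v(\mathbf y)+\sum_{i=1}^{L}\frac{\partial v}{\partial y_i}(d_i-y_i) \tag{1}$$

where $\mathbf y$ is the output, $\mathbf d$ is the target, and $v$ is strictly concave. (The property is called "convex" in [1]; the usual terminology is followed here.) Their proof solves the differential equations that arise from a Lagrangian, and it uses derivatives of $v$ up to third order.

In statistics, SSB costs are known as strictly proper scoring rules. Their characterization goes back to McCarthy [2], Savage [3], and Hendrickson and Buehler [4]. The standard short proof is that of Gneiting and Raftery [5], which is also the argument in Frongillo and Kash [6] and, recently, in Foster and Hart [7]. Waggoner [8] and Bao and Takatsu [9] supply the details needed when costs can be infinite.

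That proof, however, ends with a supergradient in place of the derivative. Reaching (1) takes further results on the differentiability of concave functions [10], [11], and on the boundary of the simplex supergradients need not be unique even for smooth $v$ [12]. The work closest to the present one is that of Predd *et al.* [13, Proposition 2]. They obtain the derivative form by elementary means for continuous binary costs, with separate arguments for strict concavity, differentiability, and the endpoints. Here a single calculation does all of this, for any number of classes.

Section II fixes the definitions, and Section III states the theorem and two complements. Section IV compares the proof with earlier ones, and Section V concludes. The whole proof of the theorem is in Appendix A.

## II. Problem Formulation

Consider $L\ge2$ classes. The output $\mathbf y$ and the vector $\mathbf p$ of *a posteriori* probabilities lie in the simplex $S=\{\mathbf y: y_i\ge0,\ \sum_i y_i=1\}$. The target $\mathbf d$ is one of its vertices $\mathbf e_1,\dots,\mathbf e_L$. A cost $C(\mathbf y,\mathbf d)$ takes values in $(-\infty,+\infty]$, with the convention $0\cdot\infty=0$. The mean cost

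$$E(\mathbf y,\mathbf p)=\sum_{i=1}^{L}p_i\,C(\mathbf y,\mathbf e_i) \tag{2}$$

is affine in $\mathbf p$, meaning that it preserves convex combinations.

*Definition 1—SSB Cost:* The cost $C$ is SSB if

$$E(\mathbf p,\mathbf p)<E(\mathbf y,\mathbf p)\qquad\text{for all }\mathbf y\ne\mathbf p\text{ in }S. \tag{3}$$

In particular, $E(\mathbf p,\mathbf p)$ is then finite.

A function $v:S\to\mathbb R$ is strictly concave if

$$v\big((1-t)\mathbf y+t\mathbf p\big)>(1-t)v(\mathbf y)+t\,v(\mathbf p),\qquad \mathbf y\ne\mathbf p,\quad 0<t<1. \tag{4}$$

The sum in (1) is the derivative of $v$ along the segment from $\mathbf y$ to $\mathbf d$. As in [11] and [12], such a derivative can be taken without leaving $S$:

$$v'(\mathbf y;\mathbf p-\mathbf y)=\lim_{t\downarrow0}\frac{v\big((1-t)\mathbf y+t\mathbf p\big)-v(\mathbf y)}{t}. \tag{5}$$

*Definition 2—Differentiability in $S$:* The function $v$ is differentiable in $S$ if, for all $\mathbf y,\mathbf p\in S$, the limit (5) exists in $(-\infty,+\infty]$ and

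$$v'(\mathbf y;\mathbf p-\mathbf y)=\sum_{i=1}^{L}p_i\,v'(\mathbf y;\mathbf e_i-\mathbf y). \tag{6}$$

A function that is differentiable in the ordinary sense qualifies, since the chain rule gives

$$v'(\mathbf y;\mathbf p-\mathbf y)=\sum_{i=1}^{L}\frac{\partial v}{\partial y_i}(p_i-y_i). \tag{7}$$

So does the Shannon entropy $v(\mathbf y)=-\sum_i y_i\log y_i$, in spite of its infinite slopes at the boundary. For this function, $v(\mathbf y)+v'(\mathbf y;\mathbf p-\mathbf y)$ equals the cross entropy $-\sum_i p_i\log y_i$ throughout $S$.

## III. General SSB Cost Functions

The proof in [1] differentiates the cost, so smoothness is a tacit hypothesis there. Much less is enough.

*Theorem 1:* Let $C(\mathbf y,\mathbf d)$ be lower semicontinuous in $\mathbf y$. Then $C$ is SSB iff

$$C(\mathbf y,\mathbf d)=v(\mathbf y)+v'(\mathbf y;\mathbf d-\mathbf y) \tag{8}$$

for all $\mathbf y\in S$ and all targets $\mathbf d$, where $v$ is strictly concave and differentiable in $S$. In that case $v(\mathbf y)=E(\mathbf y,\mathbf y)$. The "if" part holds without the semicontinuity assumption.

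*Proof:* Given in Appendix A. ■

The idea is to study the quantity

$$Q_t=v(\mathbf y)+\frac{v(\mathbf y_t)-v(\mathbf y)}{t},\qquad \mathbf y_t=(1-t)\mathbf y+t\mathbf p,\quad 0<t\le1. \tag{9}$$

This is the height at $\mathbf p$ of the secant of $v$ through $\mathbf y$ and $\mathbf y_t$. For an SSB cost, with $\mathbf y\neq\mathbf p$ and $t<1$, three uses of (3) give

$$v(\mathbf p)<E(\mathbf y_t,\mathbf p)<Q_t<E(\mathbf y,\mathbf p). \tag{10}$$

The inequality between the first and third members is strict concavity. The second and fourth members squeeze $Q_t$ as $t\downarrow0$, which gives (8).

### A. The Form With Partial Derivatives

Theorem 1 contains both directions of [1, Theorem 1]. If $C$ is given by (1), with $v$ differentiable and strictly concave in $S$, then (7) turns (1) into (8), so $C$ is SSB. Conversely, let $C$ be SSB and differentiable in $\mathbf y$. Then $v(\mathbf y)=\sum_i y_iC(\mathbf y,\mathbf e_i)$ is differentiable too, and (7) turns (8) into (1).

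The next result is not needed for this deduction. It shows that (1) holds literally for every SSB cost covered by Theorem 1, smooth or not.

*Proposition 1:* Let $v$ be differentiable in $S$, and extend it by $v(\lambda\mathbf y)=\lambda v(\mathbf y)$ for $\lambda>0$. Then its partial derivatives exist at every $\mathbf y\in S$, and the right sides of (1) and (8) agree. When $y_i=0$, the derivative $\partial v/\partial y_i$ is one-sided and may be $+\infty$.

*Proof:* Given in Appendix B. ■

### B. Arbitrary Costs

Some regularity assumption is unavoidable in Theorem 1. Take $L=2$, and add to the quadratic cost $\|\mathbf y-\mathbf d\|^2$ a unit penalty for a wrong winner-take-all decision, with ties going to class 1. The mean penalty is minimal at $\mathbf y=\mathbf p$, so the total cost is still SSB. Yet the only candidate for $v$ is $E(\mathbf p,\mathbf p)=2p_1p_2+\min(p_1,p_2)$, which has a corner.

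Lower semicontinuity, on the other hand, excludes no cost that (8) produces from a continuous, strictly concave $v$. Appendix A shows that $Q_t$ increases as $t\downarrow0$. Such a cost is therefore a supremum of continuous functions of $\mathbf y$, and hence lower semicontinuous.

With no regularity at all, the same argument gives the strict form of the characterization in [2]–[5].

*Theorem 2:* An arbitrary cost $C$ is SSB iff $v(\mathbf y)=E(\mathbf y,\mathbf y)$ is finite and strictly concave and

$$E(\mathbf y,\mathbf p)\ge v(\mathbf y)+v'(\mathbf y;\mathbf p-\mathbf y)\qquad\text{for all }\mathbf y,\mathbf p\in S. \tag{11}$$

*Proof:* For strictly concave $v$, the limit (5) exists because $Q_t$ is monotone. If $C$ is SSB, then (10), whose derivation uses no continuity, gives strict concavity and, in the limit, (11). Conversely, for $\mathbf y\ne\mathbf p$, (11) gives $E(\mathbf y,\mathbf p)\ge\lim_{t\downarrow0}Q_t>Q_1=E(\mathbf p,\mathbf p)$. ■

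## IV. Discussion

Compared with [1], the proof has no differential equations to solve and no second-order conditions to check. This also closes a gap. The uniqueness argument in [1] takes the Hessian of $v$ to be nonsingular, whereas the strictly concave function $-\sum_i(y_i-1/L)^4$ has zero Hessian at the center of $S$.

The more demanding comparison is with the modern proofs. To arrive at the derivative form on all of $S$, they must add three things to the supergradient inequality.

1) *Strictness.* The strict case has its own arguments in [8, Lemma 3.11], [9], and [13]. Here strict concavity is read off the chain that also gives the derivative, and the converse is strict from the start.

2) *The derivative.* One must show that $v$ is differentiable and that the supergradient is its gradient. This is done through convex analysis in [10] and [11], and through a second calculation in [13]. Here it is the limit of (10).

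3) *The boundary.* Infinite costs are handled with extended-valued subgradients in [8] and [9]. In [13], the boundary takes a lemma on limits of the derivative and a separate treatment of the endpoints. Here nothing is added: the segment stays in $S$, and only the last member of (10) can be infinite.

The ingredients are not new. Taking $v(\mathbf p)=E(\mathbf p,\mathbf p)$ and testing (3) on a mixture is classical [3], [5], [13]. Trapping a difference quotient between two optimality inequalities is the envelope argument of economics (see Myerson [14]), and related reasoning is applied to scores in [3] and [13]. The inequality $E(\mathbf y_t,\mathbf p)<E(\mathbf y,\mathbf p)$ is known as order sensitivity [10], [15]. The homogeneous extension in Proposition 1 comes from [2] and [4].

The contribution is to arrange these ideas as the single chain (10). No improvement is claimed for the nonstrict supergradient statement, whose known proof is already immediate. If attention is confined to smooth costs and interior outputs, the saving over the modern proofs is small. The simplification lies in the complete theorem, with strictness, true derivatives, and the closed simplex.

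## V. Conclusions

The characterization of SSB costs reduces to a comparison of mean costs at three points of a segment. This comparison gives the theorem of [1] from the definitions alone. It covers every lower semicontinuous cost on the closed simplex, including the cross entropy, and it yields the known characterization of arbitrary SSB costs as a by-product.

## Appendix A
## Proof of Theorem 1

*Necessity.* Let $C$ be SSB, and put $v(\mathbf p)=E(\mathbf p,\mathbf p)$, which is finite. Fix $\mathbf y\ne\mathbf p$ and $0<t<1$, and let $\mathbf y_t$ and $Q_t$ be as in (9). By (2),

$$v(\mathbf y_t)=(1-t)E(\mathbf y_t,\mathbf y)+tE(\mathbf y_t,\mathbf p)$$

so both terms on the right are finite. Applying (3) with true probabilities $\mathbf p$, $\mathbf y$, and $\mathbf y_t$, in this order, gives

$$\begin{aligned}(1-t)v(\mathbf y)+t\,v(\mathbf p)&<(1-t)v(\mathbf y)+tE(\mathbf y_t,\mathbf p)\\&<v(\mathbf y_t)\\&<E(\mathbf y,\mathbf y_t)=(1-t)v(\mathbf y)+tE(\mathbf y,\mathbf p).\end{aligned} \tag{12}$$

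The first and third members show that $v$ is strictly concave. Subtracting $(1-t)v(\mathbf y)$ and dividing by $t$ yields (10). By lower semicontinuity, $\liminf_{t\downarrow0}E(\mathbf y_t,\mathbf p)\ge E(\mathbf y,\mathbf p)$, so (10) forces $Q_t\to E(\mathbf y,\mathbf p)$. That is,

$$v(\mathbf y)+v'(\mathbf y;\mathbf p-\mathbf y)=E(\mathbf y,\mathbf p) \tag{13}$$

and this is trivially true for $\mathbf p=\mathbf y$ as well. Taking $\mathbf p=\mathbf d$ gives (8), and (2) then gives (6).

*Sufficiency.* Averaging (8) over the targets with weights $p_i$ and using (6) gives (13). In particular, $E(\mathbf p,\mathbf p)=v(\mathbf p)$. Let $\mathbf y\ne\mathbf p$ and $0<s<t\le1$. Since $\mathbf y_s=(1-s/t)\mathbf y+(s/t)\mathbf y_t$, inequality (4) gives

$$v(\mathbf y_s)-v(\mathbf y)>\frac st\big(v(\mathbf y_t)-v(\mathbf y)\big)$$

which says that $Q_s>Q_t$. Hence

$$E(\mathbf y,\mathbf p)=\lim_{t\downarrow0}Q_t>Q_1=v(\mathbf p)=E(\mathbf p,\mathbf p)$$

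and $C$ is SSB. ■

## Appendix B
## Proof of Proposition 1

Put $t=h/(1+h)$, so that $\mathbf y+h\mathbf e_i=(1+h)\big(\mathbf y+t(\mathbf e_i-\mathbf y)\big)$. By homogeneity,

$$\frac{v(\mathbf y+h\mathbf e_i)-v(\mathbf y)}{h}=v(\mathbf y)+\frac{v\big(\mathbf y+t(\mathbf e_i-\mathbf y)\big)-v(\mathbf y)}{t}. \tag{14}$$

Letting $h\downarrow0$ gives the right derivative

$$\frac{\partial v}{\partial y_i}=v(\mathbf y)+v'(\mathbf y;\mathbf e_i-\mathbf y). \tag{15}$$

If $y_i>0$, choose $\varepsilon>0$ such that $\mathbf q=\mathbf y-\varepsilon(\mathbf e_i-\mathbf y)$ lies in $S$. As $h\uparrow0$, (14) tends to $v(\mathbf y)-v'(\mathbf y;\mathbf q-\mathbf y)/\varepsilon$. Since $\mathbf y=(\mathbf q+\varepsilon\mathbf e_i)/(1+\varepsilon)$, equation (6) gives

$$v'(\mathbf y;\mathbf q-\mathbf y)+\varepsilon\,v'(\mathbf y;\mathbf e_i-\mathbf y)=0.$$

The two one-sided derivatives are therefore finite and equal.

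Finally, (15) and (6) with $\mathbf p=\mathbf y$ give $\sum_i y_i\,\partial v/\partial y_i=v(\mathbf y)$. For $\mathbf d=\mathbf e_j$, the right side of (1) thus reduces to $\partial v/\partial y_j$, which by (15) is the right side of (8). ■
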